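# Trading Local Steps for Rounds in Byzantine Fault-Tolerant Federated Optimization under Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact Byzantine fault-tolerance in federated local gradient-descent. There are $N$ agents, up to $f$ of them are faulty, and the non-faulty costs on $\mathbb R^d$ share a minimizer. Gupta, Doan and Vaidya observed experimentally that their comparative elimination (CE) filter resists faults better as the number $T$ of local steps grows, although their condition on $f$ does not involve $T$. We ask how many rounds it costs to run too few local steps, when the participating agents and the faulty set may change between rounds.

For strongly convex local costs of condition number $\kappa$, a fixed ratio $f/N<1/2$, and $2\lceil N/f\rceil-3\le d\le N$, we show that the optimal number of rounds for a constant-factor reduction of the error is
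$$\Big(1+\frac{\kappa}{Td}\Big)^{\Theta(d)},$$
up to a factor $O(d^2)$. When $d\ge\kappa/T$ this is $\exp(\Theta(\kappa/T))$, and the lower bound holds even if the agents are fixed and only the faults move. In fixed dimension there is a phase transition. The number of rounds is logarithmic in $\kappa/T$ if $N>(d+1)f$, and polynomial if $N\le(\lceil d/2\rceil+1)f$.

**Index Terms:** Federated optimization, Byzantine fault-tolerance, local gradient-descent, round complexity

## I. Introduction

A trusted coordinator communicates with $N$ agents, and agent $i$ holds a convex cost $q^i:\mathbb R^d\to\mathbb R$. Up to $f$ agents are Byzantine, where $1\le f<N/2$. The coordinator seeks the minimizer $x^\star$ of the aggregate non-faulty cost. This goal, called *exact fault-tolerance*, requires *$2f$-redundancy*: every $N-2f$ non-faulty agents must have the same aggregate minimizer [2]. In that case $x^\star$ minimizes each non-faulty cost [1], [2].

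In a round of federated local gradient-descent (GD), the coordinator broadcasts a point and every agent returns the result of $T$ gradient steps from it. The CE filter of Gupta, Doan and Vaidya [1] discards the $f$ replies farthest from the broadcast point and averages the others. For $L$-smooth costs with a $\mu$-strongly convex average, they prove linear convergence when $f/(N-f)\le\mu/(3L)$. This condition is the same for all $T$. In their experiments, where every local cost is strongly convex, a second local step nevertheless gives a clear improvement.

For such costs, a short calculation (Proposition 1) shows that CE needs $T=\Omega(\kappa)$ to survive a constant fraction of faults, where $\kappa=L/\mu$. With that many steps, each agent reduces its error by a constant factor unaided. This suggests our question:

> *Can a better coordinator make up for missing local steps by using more rounds, and what is the rate of exchange?*

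CE keeps no record of the agents, and its analysis is a one-round contraction. It is therefore unaffected when participants or faults change between rounds. We hold every coordinator to this standard.

**Definition 1 (Round complexity).** Suppose it is known that $\|x^\star\|\le R$. For $0<\varepsilon<R$, let $K(\varepsilon)$ be the least number of rounds in which some, possibly randomized, coordinator outputs a point within $\varepsilon$ of $x^\star$ with probability at least $1/2$, against every admissible choice of costs and faults.

### A. Main Contributions

Suppose each non-faulty cost is $L$-smooth and $\mu$-strongly convex, and $1\le T\le\kappa$.

- **The rate of exchange.** Fix $f/N$ and let $2\lceil N/f\rceil-3\le d\le N$. There are constants $c,C>0$, depending only on $f/N$, such that
$$c\Big(1+\frac{\kappa}{Td}\Big)^{cd}\le K(cR)\le Cd^2\Big(1+\frac{\kappa}{Td}\Big)^{Cd}.\tag{1}$$
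The algorithm behind the upper bound is deterministic. It also gives exact fault-tolerance for every $f<N/2$ when the local costs are merely convex, under a quantitative form of $2f$-redundancy.

- **A phase transition in fixed dimension.** If $N>(d+1)f$, the number of rounds is logarithmic in $\kappa/T$, so local steps are nearly worthless. If $N\le(\lceil d/2\rceil+1)f$, it is polynomial in $\kappa/T$.

- **Fixed agents with moving faults.** Even if the costs never change, $\exp(\Omega(\min\{d,\kappa/T\}))$ rounds are necessary for fixed $f/N$ and $d\le N$. In high dimension, a coordinator using $\kappa^{O(1)}$ rounds therefore needs $T=\Omega(\kappa/\log\kappa)$. For $f/N<1/3$, the local work required by CE is optimal up to this logarithm.

### B. Related Work

CE has been extended to nonconvex costs [3] and to exact convergence with stochastic gradients [4]. The latter keeps the condition $f/(N-f)\le\mu/(3L)$. Allouah et al. [5] determine the breakdown point under $(G,B)$-gradient dissimilarity. Their obstruction is that the solution cannot be identified, whereas our hard instances have the strongest possible redundancy.

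Normalized gradients are analyzed in [6], [7], and acceleration in [8]. The threshold in [6] is expressed through the angle between a gradient and the direction to the minimizer, and we use the same angle. Changing faulty sets appear in [9], and Byzantine local SGD in [10]. The exhaustive algorithm of [11] handles every $f<N/2$, but has the agents send their entire cost functions. We know of no earlier characterization of the number of rounds as a function of $T$ and $d$ beyond the tolerance of such filters.

The bound $N>(d+1)f$ is familiar from Byzantine vector consensus [12]. Theorem 2 adapts the centerpoint cutting-plane method [13], [14]; the new part of the phase transition is the lower bound. Lemma 2 is an elementary relative of the measure decompositions in [15]. Lemma 5 uses the classical polynomials of Gauss quadrature and the Chebyshev–Markov–Stieltjes inequalities [16]. Smoothing a hard instance by a Moreau envelope follows [17]. Coupling to an execution that is independent of the solution is standard in statistical query lower bounds [18].

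## II. Local GD under Changing Faults

In round $k$ the coordinator broadcasts one point $\bar x_k$, which may depend on all earlier replies. An adversary who sees $\bar x_k$ chooses the costs $q^1_k,\dots,q^N_k$, subject to the assumptions of Section III, and at most $f$ faulty agents. Each non-faulty agent computes
$$x^i_{k,0}=\bar x_k,\qquad x^i_{k,t+1}=x^i_{k,t}-\tfrac1L\nabla q^i_k(x^i_{k,t}),$$
and returns $y^i=x^i_{k,T}$. Faulty replies are arbitrary.

We call this the *changing-cohort model*. In the *fixed-cohort model*, $q^i_k=q^i$ is chosen in advance and only the faulty set changes.

Our coordinator maintains a set of candidate solutions and uses the replies to eliminate candidates. It has two parameters, an integer $s$ with $f<s\le N$ and a number $\theta\in(0,1]$. Put
$$h=\frac{\theta R}{40},\qquad \nu=1+\ln\frac{16N}{s-f},\qquad X=\frac{1600\,\nu}{d\theta^2},\qquad G=(1+X)^{4d}.$$

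Write $\bar z_D$ for the mean of a finite set $D$. A *core* of a finite set $A$ is a subset $D$ with $|D|\ge|A|/G$ such that, for every $\|v\|\le1$, at most $e^{1-\nu}|D|$ points $z\in D$ satisfy $\langle v,z-\bar z_D\rangle>h$. A core may have large diameter, but in any single direction it looks like a point. Lemma 2 shows that cores exist.

**Algorithm 1: Local GD with candidate elimination (one phase)**

*Initialization.* Given a ball of radius $R$ containing $x^\star$, let $S$ be an $h$-net of the ball with at most $(1+80/\theta)^d$ points.

*Subroutine* Duel$(A,A')$.

1. Choose cores $D\subseteq A$ and $D'\subseteq A'$, and broadcast $x=(\bar z_D+\bar z_{D'})/2$.
2. Let $g^i=(y^i-x)/\|y^i-x\|$, with $g^i=0$ if $y^i=x$.
3. Delete from $S$ every $z$ satisfying one of the following:
   - (E1) more than $f$ indices have $\langle g^i,z-x\rangle<-h$;
   - (E2) fewer than $s$ indices have $\langle g^i,z-x\rangle\ge\theta\|z-x\|-2h$.

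*Iterations.* Call $a\in S$ *heavy* if at least $|S|/(4G)$ points of $S$ lie within $R/4$ of it. Repeat:

1. If no point is heavy, run Duel$(S,S)$.
2. Otherwise choose a heavy $a$, and set
$$A=\{z\in S:\|z-a\|\le R/4\},\qquad A'=\{z\in S:\|z-a\|>R/2\}.$$
Run Duel$(A\cap S,A'\cap S)$ while both sets are nonempty. If $A'\cap S$ is empty, return $a$.

The next phase starts from the ball of radius $2R/3$ about the returned point.

## III. Main Results

Proofs are in the appendix, after the references. The following assumptions are imposed on every round, and Assumption 1 is always in force.

**Assumption 1 (Common minimizer).** Each non-faulty cost is convex, $L$-smooth and minimized at $x^\star$.

**Assumption 2 (Quantitative $2f$-redundancy).** The average of any $N-2f$ non-faulty costs is $\mu$-strongly convex.

**Assumption 3 (Full redundancy).** Each non-faulty cost is $\mu$-strongly convex.

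Assumption 3 implies Assumption 2. We take $\kappa>1$ and write $\beta=f/N$. We first record what local steps do for CE itself.

**Proposition 1.** Suppose Assumption 3 holds, and let $\rho=(1-1/\kappa)^T$. CE converges linearly if
$$\frac f{N-2f}<\frac{1-\rho}{1+\rho}.$$
It can diverge, with fixed costs and fixed faults, if $\frac f{N-2f}>1-\rho$.

Thus $T=\Theta(\kappa)$ is necessary and sufficient for CE at any fixed $\beta<1/3$. From now on $1\le T\le\kappa$.

### A. Upper Bounds

#### 1) Any minority of faults

**Theorem 1.** Under Assumption 2, take $(s,\theta^2)=(f+1,\,1/\kappa)$. Under Assumption 3, take $(s,\theta^2)=(N-f,\,T/(2\kappa))$. In either case, Algorithm 1 finds a point within $\varepsilon$ of $x^\star$ in at most
$$50\,d^2\Big(1+\frac{1600\,\nu}{d\theta^2}\Big)^{9d}\Big\lceil3\ln\frac R\varepsilon\Big\rceil$$
rounds of the changing-cohort model.

**Remark 1.** Under Assumption 3, $\nu$ depends only on $\beta$. The upper bound in (1) then follows from $1+ay\le(1+y)^a$ for $a\ge1$ and $y\ge0$. Under Assumption 2 alone, local steps need not do anything. If $q^i$ is $L/2$ times the squared distance to a closed convex set, the first step reaches that set and later steps stay there.

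#### 2) The case $N>(d+1)f$

**Theorem 2.** Suppose Assumption 3 holds and $\eta=\frac1{d+1}-\beta>0$. With $\theta^2=T/(2\kappa)$, a deterministic coordinator finds a point within $\varepsilon$ of $x^\star$ in at most
$$1+\frac d\eta\ln\frac{8R}{\theta^3\varepsilon}$$
rounds of the changing-cohort model.

### B. Lower Bounds

These bounds hold under Assumption 3. The coordinator may be randomized and may use unlimited memory and computation.

#### 1) Changing cohorts

**Theorem 3.** Let $m=\lceil N/f\rceil$ and suppose $d\ge2m-3$, or equivalently $N\le(\lceil d/2\rceil+1)f$.

(a) For $\varepsilon\le R/(32\sqrt{2m-3})$,
$$K(\varepsilon)\ge\frac1{100m}\Big(\frac\kappa T\Big)^{1/(4m-6)}.$$

(b) If also $d\le N$, there is $c=c(\beta)>0$ such that
$$K(cR)\ge c\Big(1+\frac{\kappa}{Td}\Big)^{cd}.$$

**Remark 2.** In $\mathbb R^3$ with one faulty agent per round, five agents thus permit a logarithmic dependence on $\kappa/T$, while three agents force $\Omega((\kappa/T)^{1/6})$ rounds.

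#### 2) Fixed cohorts

**Theorem 4.** In the fixed-cohort model with $d\le N$, there is $c=c(\beta)>0$ such that
$$K(R/8)\ge c\exp\big(c\min\{d,\kappa/T\}\big).$$

**Remark 3.** Since $(1+\kappa/(Td))^d\le e^{\kappa/T}$, Theorems 1 and 4 give (1) for fixed cohorts whenever $\kappa/T\le d\le N$. The movement of the faults is essential. If costs and faults are both fixed, the coordinator can follow each agent separately and output a point close to a majority of the results. This takes $O(N(\kappa/T)\ln(2R/\varepsilon))$ rounds.

## Summary

When participants and faults may change, we have determined how local steps trade against rounds, up to constants in the exponent and a factor $O(d^2)$. In high dimension, dividing $T$ by a constant multiplies the *exponent* of the round complexity by a constant. In fixed dimension, the dependence on $\kappa/T$ passes from logarithmic to polynomial at a fault fraction of order $1/d$.

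The exact transition, between $1/(d+1)$ and $1/(\lceil d/2\rceil+1)$, remains open. For fixed cohorts with $d\ll\kappa/T$, our bounds differ by a logarithmic factor in the exponent. Our upper bounds count rounds and are not computationally efficient, and we have treated exact gradients only.

## Appendix: Proofs

### A. Proof of Proposition 1

Let $r=\|\bar x_k-x^\star\|$. A gradient step of size $1/L$ contracts by the factor $1-1/\kappa$. Hence non-faulty replies lie within $\rho r$ of $x^\star$, and within $(1+\rho)r$ of $\bar x_k$.

Every reply retained by CE is therefore within $(1+\rho)r$ of $\bar x_k$, and so within $(2+\rho)r$ of $x^\star$. At least $N-2f$ retained replies are non-faulty. The new error is thus at most
$$\frac{(N-2f)\rho+f(2+\rho)}{N-f}\,r.$$
The factor is less than one exactly under the stated condition.

For divergence take $d=1$. Give $N-2f$ non-faulty agents the cost $\mu x^2/2$, and give $f$ non-faulty agents the cost $Lx^2/2$. The faulty agents reply $(1+a)\bar x_k$ with $0<a<1$. CE discards the second group, so
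$$\bar x_{k+1}=\Big(1+\frac{fa-(N-2f)(1-\rho)}{N-f}\Big)\bar x_k.$$
This diverges from any $\bar x_0\ne0$ when $a$ is close to one. ∎

### B. Proof of Theorem 1

**Lemma 1.** Let $x$ be broadcast and let $r=\|x-x^\star\|$. Every non-faulty reply satisfies
$$\langle g^i,x^\star-x\rangle\ge0,\qquad\|y^i-x\|\le2r.$$
With $(s,\theta)$ as in Theorem 1, at least $s$ non-faulty replies satisfy
$$\langle g^i,x^\star-x\rangle\ge\theta r,\qquad\|y^i-x\|\ge\theta^2r/2.$$

*Proof.* For a convex $L$-smooth $q$ minimized at $x^\star$,
$$\langle\nabla q(z),z-x^\star\rangle\ge q(z)-q(x^\star)+\frac{\|\nabla q(z)\|^2}{2L}.$$
A local step from $z$ therefore reduces $\|z-x^\star\|^2$ by at least $\frac2L(q(z)-q(x^\star))$. In particular $\|y^i-x^\star\|\le r$, which gives the first pair of inequalities.

Under Assumption 2, at least $f+1$ non-faulty agents have $q^i(x)-q^i(x^\star)\ge\mu r^2/2$. Otherwise $N-2f$ of them would have a smaller gap, contradicting strong convexity of their average. For these agents the first step already gives
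$$\|y^i-x^\star\|^2\le(1-\theta^2)r^2.\tag{2}$$
Under Assumption 3, all non-faulty agents satisfy (2), because $(1-1/\kappa)^T\le1-T/(2\kappa)$ for $T\le\kappa$.

With $a=y^i-x$, inequality (2) reads
$$2\langle a,x^\star-x\rangle\ge\|a\|^2+\theta^2r^2.$$
The right side is at least $2\theta r\|a\|$, and the left side is at most $2r\|a\|$. The second pair follows. ∎

**Lemma 2.** Every nonempty finite subset $A$ of a ball of radius $R$ has a core.

*Proof.* Note that $X=\nu R^2/(dh^2)$. If $X\le1$, put $A_0=A$ and $r_0=R$. If $X>1$, put $r_0=R/\sqrt X$ and cover the ball by at most $(3\sqrt X)^d$ balls of radius $r_0$. Let $A_0$ be the largest intersection of $A$ with one of them.

Let $\sigma=h^2/\nu$, and let $\operatorname{Var}(D)$ be the mean of $\|z-\bar z_D\|^2$ over $D$. Choose a nonempty $D\subseteq A_0$ minimizing
$$\Phi(D)=\operatorname{Var}(D)-\sigma\ln|D|.$$
Since $\Phi(D)\le\Phi(A_0)$, we have $\ln(|A_0|/|D|)\le r_0^2/\sigma$. Thus $\ln(|A|/|D|)$ is at most $dX$ when $X\le1$, and at most $d(1+\ln(3\sqrt X))$ when $X>1$. In both cases it is at most $4d\ln(1+X)=\ln G$.

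Fix $\|v\|\le1$. Let $D_1=\{z\in D:\langle v,z-\bar z_D\rangle>h\}$, $D_2=D\setminus D_1$, and $p=|D_1|/|D|$. Necessarily $p<1$; suppose $p>0$. The variance decomposition gives
$$p\operatorname{Var}(D_1)+(1-p)\operatorname{Var}(D_2)\le\operatorname{Var}(D)-ph^2.$$
Combining this with $\Phi(D)\le p\Phi(D_1)+(1-p)\Phi(D_2)$ yields
$$ph^2\le\sigma\Big(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Big)\le\sigma p\ln\frac ep.$$
Hence $p\le e^{1-\nu}$. ∎

**Lemma 3.** In a duel, let $z\in D$ and $z'\in D'$ be independent and uniform. If $\Pr(\|z-z'\|\le R/4)\le1/4$, then, whatever the replies, at least a quarter of $D$ or a quarter of $D'$ is deleted.

*Proof.* Fix the replies. Call $i$ *atypical* if $|\langle g^i,z-\bar z_D\rangle|>h$ or $|\langle g^i,z'-\bar z_{D'}\rangle|>h$. The expected number of atypical indices is at most $4Ne^{1-\nu}=(s-f)/4$. By Markov's inequality and the hypothesis, with probability at least $1/2$ there are fewer than $s-f$ atypical indices and $\|z-z'\|>R/4$.

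Consider such a pair. By symmetry assume $\|z-x\|>R/8$, that is, $\theta\|z-x\|>5h$. If $z$ survives (E2), then at least $s$ indices have $\langle g^i,z-x\rangle>3h$. At least $f+1$ of them are typical. Since
$$(z-x)+(z'-x)=(z-\bar z_D)+(z'-\bar z_{D'}),$$
each of these satisfies $\langle g^i,z'-x\rangle\le2h-\langle g^i,z-x\rangle<-h$. So (E1) deletes $z'$.

Therefore $\Pr(z\text{ deleted})+\Pr(z'\text{ deleted})\ge1/2$. ∎

*Correctness of a phase.* Let $z^\star$ be a net point within $h$ of $x^\star$. By Lemma 1, neither rule ever deletes $z^\star$. When $a$ is returned, all of $A'$ has been deleted, so $z^\star\notin A'$. Hence $\|x^\star-a\|\le R/2+h\le2R/3$.

*Length of a phase.* Lemma 3 applies to every duel. In step 2, all distances between $A$ and $A'$ exceed $R/4$. In step 1, each $z\in S$ has fewer than $|S|/(4G)\le|D'|/4$ points of $D'$ within $R/4$. Every duel thus deletes a fraction at least $1/(4G)$ of one of its two arguments.

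A subset of the net becomes empty after at most
$$J=4Gd\ln(1+80/\theta)+1$$
such losses. Each iteration therefore takes at most $2J$ rounds. Each iteration that does not return deletes a fraction at least $1/(4G)$ of $S$, and $S$ never becomes empty. So there are at most $J$ iterations.

Finally, $\ln^2(1+80/\theta)\le80/\theta\le(1+X)^d$. A phase thus takes at most $2J^2\le50d^2(1+X)^{9d}$ rounds, and $\lceil3\ln(R/\varepsilon)\rceil$ phases suffice. ∎

### C. Proof of Theorem 2

We use the centerpoint theorem [13]. Every bounded measurable $S\subset\mathbb R^d$ of positive volume admits a point $x$ such that each closed halfspace containing $x$ holds at least a fraction $1/(d+1)$ of its volume.

Start with $S$ equal to the ball of radius $2R$ about the origin. Broadcast a centerpoint $x$ of $S$, and keep those $z\in S$ for which at least $N-f$ indices satisfy $\langle g^i,z-x\rangle>0$. Repeat for
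$$1+\Big\lfloor\frac d\eta\ln\frac{8R}{\theta^3\varepsilon}\Big\rfloor$$
rounds, stopping early if the volume vanishes.

For uniform $z\in S$, the expected number of indices with $\langle g^i,z-x\rangle\le0$ is at least $N/(d+1)$. It is also at most $f+N\Pr(z\text{ is removed})$. Each round therefore removes a fraction at least $\eta$ of the volume.

Suppose all broadcast points were farther than $\theta^2\varepsilon/4$ from $x^\star$. By Lemma 1, the open ball of radius $\theta^3\varepsilon/4$ about $x^\star$ would be kept throughout. This contradicts the volume bound. So some broadcast point is within $\theta^2\varepsilon/4$ of $x^\star$.

Let $W_k$ be the $(f+1)$-th largest distance $\|y^i-\bar x_k\|$ in round $k$. Lemma 1 gives
$$\tfrac12\theta^2\|\bar x_k-x^\star\|\le W_k\le2\|\bar x_k-x^\star\|.$$
The broadcast point with the smallest $W_k$ is therefore within $\varepsilon$ of $x^\star$. ∎

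### D. Costs That Conceal Their Minimizer

Both lower bounds use the following construction. By rescaling, $K(\varepsilon)$ depends on $\varepsilon$ and $R$ only through their ratio, so we may choose $R$. At the accuracies considered at least one round is needed, so lower bounds not exceeding one are trivial.

Put $\gamma=T/\kappa$ and $\tau=T/L$. Suppose
$$0<\Delta\le R,\qquad\gamma R^2\le2^{-13}\Delta^2,\tag{3}$$
and set $\lambda=\Delta/(64\tau)$. For a convex $2$-Lipschitz function $F$, define
$$\mathcal Q[F](z)=\frac\mu2\|z\|^2+\min_u\Big\{\lambda F(u)+\frac{\|u-z\|^2}{4\tau}\Big\}.$$
For a convex $1$-Lipschitz function $\varphi$ and a point $\xi$ with $\|\xi\|\le R$, let
$$\psi_\xi(z)=\frac\Delta2-\frac\mu\lambda\langle\xi,z-\xi\rangle,$$
$$q_\varphi=\mathcal Q\big[\max\{\varphi,\,2\|\cdot\|-2R\}\big],\qquad q_{\varphi,\xi}=\mathcal Q\big[\max\{\varphi,\,2\|\cdot\|-2R,\,\psi_\xi\}\big].$$
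By (3), the slope of $\psi_\xi$ is at most $64\gamma R/\Delta\le\Delta/(128R)$. Note that $q_\varphi$ does not involve $\xi$.

**Lemma 4.** Let $\varphi,\varphi'$ be convex and $1$-Lipschitz, with $\varphi'(\xi)\le0$. Then $q_{\varphi',\xi}$ is $L$-smooth, $\mu$-strongly convex, and minimized at $\xi$. Moreover, the $T$ local iterates from $x$ are the same for $q_{\varphi',\xi}$ and $q_\varphi$ in each of the following cases:

1. $\|x\|\le10R$, and $\varphi'=\varphi\ge3\Delta/4$ on the ball of radius $\Delta/8$ about $x$;
2. $\|x\|>10R$ and $\varphi(0)\le R$.

*Proof.* The Moreau envelope in $\mathcal Q[F]$ is convex and $1/(2\tau)$-smooth, and its gradient has norm at most $2\lambda$. Since $\mu+1/(2\tau)\le L$, the smoothness and strong convexity claims hold.

The minimizing $u$ lies within $4\lambda\tau=\Delta/16$ of $z$. A local minimizer of a convex function is global. Hence $\nabla\mathcal Q[F](z)$ is determined by $F$ on any open set containing the closed ball of radius $\Delta/16$ about $z$.

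Within $\Delta/8$ of $\xi$ we have $\varphi'\le\Delta/8$, $2\|z\|-2R\le\Delta/4$, and $\psi_\xi>\Delta/4$. The maximum there is the affine function $\psi_\xi$. Therefore
$$\nabla q_{\varphi',\xi}(\xi)=\mu\xi+\lambda\nabla\psi_\xi=0.$$

Gradient norms do not increase along GD with step $1/L$ on a convex $L$-smooth function. So the iterates for $q_\varphi$ stay within
$$\tau\|\nabla q_\varphi(x)\|\le\Delta/32+\gamma\|x\|$$
of $x$. It suffices to show that the two maxima agree on a neighborhood of the closed ball of radius $3\Delta/32+\gamma\|x\|$ about $x$.

In case 1, this radius is less than $\Delta/8$ by (3). Within $\Delta/8$ of $x$ we have $\|z-\xi\|\le12R$, and so $\psi_\xi\le\Delta/2+3\Delta/32<3\Delta/4$. The maxima agree there.

In case 2, the ball lies in $\{\|z\|>3R\}$. On this set each of $\varphi,\varphi',\psi_\xi$ is at most $\|z\|+R\le2\|z\|-2R$. Both maxima equal $2\|z\|-2R$. ∎

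### E. Proof of Theorem 3

We hide $x^\star$ on the moment curve. Wherever the coordinator queries, there are $m$ halfspaces excluding the query such that most points of the curve lie well inside all but one of them.

**Lemma 5.** Let $m\ge3$, $b=2m-3$, $M(t)=(t,t^2,\dots,t^b)$ and $0<\delta\le1$. For every $x\in\mathbb R^b$ there are $1$-Lipschitz affine functions $\ell_1,\dots,\ell_m$ and a set $Z\subseteq[0,1]$ of measure at most $2m\delta$ such that:

- $\ell_a(x)\ge0$ for all $a$;
- for each $t\in[0,1]\setminus Z$, all but at most one $a$ satisfy $\ell_a(M(t))\le-(\delta/3)^b$.

*Proof.* Define a linear functional $E$ on polynomials of degree at most $b$ by $E(1)=1$ and $E(t^j)=x_j$. We first construct nonzero polynomials $P_1,\dots,P_m$ of degree at most $b$ with three properties: $E(P_a)\ge0$; the sets $\{P_a>0\}$ are pairwise disjoint; and together they have at most $m$ distinct complex roots.

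If some nonzero $\chi$ of degree at most $m-2$ has $E(\chi^2)\le0$, take every $P_a=-\chi^2$.

Otherwise $E(\chi^2)$ is positive definite on these polynomials. There is then a monic $\pi$ of degree $m-1$ such that $E(\pi\chi)=0$ whenever $\deg\chi\le m-2$. Its roots are real and simple. Indeed, a nonreal or repeated root would give $\pi=((t-u)^2+v^2)\chi$ with $u,v$ real and $\deg\chi=m-3$, whence
$$0=E(\pi\chi)=E\big(((t-u)\chi)^2\big)+v^2E(\chi^2)>0.$$
Let the roots be $t_1<\dots<t_{m-1}$, and take the $m$ polynomials
$$-\frac{\pi^2}{t-t_1},\qquad-\frac{\pi^2}{(t-t_a)(t-t_{a+1})}\ \ (1\le a\le m-2),\qquad\frac{\pi^2}{t-t_{m-1}}.$$
Each is $\pi$ times a polynomial of degree at most $m-2$, so $E$ vanishes on it. They are positive on the respective $m$ open intervals cut out by the roots, and nowhere else.

Scale each $P_a$ by a positive number so that its coefficient vector has $\ell_1$-norm one. Obtain $\ell_a$ by replacing $t^j$ with the $j$-th coordinate. Then $\ell_a$ is $1$-Lipschitz, $\ell_a(x)=E(P_a)$, and $\ell_a(M(t))=P_a(t)$.

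Let $Z$ consist of the $t\in[0,1]$ within $\delta$ of some root. For $t\notin Z$ and any root $\zeta$,
$$1+|\zeta|\le2+|t-\zeta|\le3|t-\zeta|/\delta.$$
The coefficient norm of $\alpha\prod(t-\zeta)$ is at most $|\alpha|\prod(1+|\zeta|)$. Hence $|P_a(t)|\ge(\delta/3)^b$. At most one $P_a(t)$ is positive, and the lemma follows. ∎

*The adversary.* Fix integers $m\ge3$ and $n\ge1$ with $nb\le d$, where $b=2m-3$. Put
$$R=\sqrt{nb},\qquad\delta=3(2^{13}\gamma nb)^{1/(2b)},\qquad\Delta=(\delta/3)^b.$$
If $\delta\le1$, then (3) holds. Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$, and let
$$x^\star=\xi=(M(t_1),\dots,M(t_n),0,\dots,0).$$
Partition the agents into groups $(j,a)$, for $1\le j\le n$ and $1\le a\le m$, each of size at most $\lceil N/(nm)\rceil$.

Suppose $x$ is broadcast and $\|x\|\le10R$. Apply Lemma 5 to each of its $n$ blocks, obtaining $\ell_{j,a}$ and $Z_j$. Assign $\varphi=\ell_{j,a}+\Delta$ to group $(j,a)$. This function is at least $7\Delta/8$ within $\Delta/8$ of $x$. If $\|x\|>10R$, assign $\varphi=0$ to everyone.

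In the *reference execution*, each agent replies as if its cost were $q_\varphi$. This execution is independent of $\xi$.

In the real execution, agents with $\varphi(\xi)\le0$ are non-faulty and have cost $q_{\varphi,\xi}$. By Lemma 4 these costs satisfy Assumption 3 and produce the reference replies. The other agents are faulty and send the reference replies. Call a round *bad* if this requires more than $f$ faults. From the first bad round on, the adversary behaves in any admissible way.

Let $p$ bound the probability, over $\xi$, that a fixed broadcast point gives a bad round. The two executions agree for $K$ rounds except with probability $Kp$.

If the reference output is within $\sqrt n/32=R/(32\sqrt b)$ of $\xi$, then it predicts at least $3n/4$ of the $t_j$ to within $1/16$. Each such prediction succeeds with probability at most $1/8$. By Markov's inequality, the event has probability at most $1/6$. Success with probability $1/2$ therefore requires
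$$K\ge\frac1{3p}.\tag{4}$$

*Part (a).* Take $n=1$ and $m=\lceil N/f\rceil$. Each group has at most $f$ agents, so a round is bad only if $t_1\in Z_1$. Thus we may take $p=2m\delta$, and $K\ge1/(6m\delta)$. This last bound is trivial if $\delta>1$. Since $b\ge3$, we have $18(2^{13}b)^{1/(2b)}\le100$, and (a) follows.

*Part (b).* Now take $m=\lceil4/\beta\rceil$. Since $nm\le nb\le d\le N$, each group has at most $2N/(nm)$ agents.

Suppose $t_j\in Z_j$ for at most $n/m$ indices $j$. Then at most $2n$ groups are faulty, which is at most $4N/m\le f$ agents. A union bound over sets of indices therefore allows
$$p=2^n(2m\delta)^{n/m}=(C_0\gamma n)^{n/(2bm)},\qquad C_0=2^{2bm+13}(6m)^{2b}\,b,$$
provided $C_0\gamma n<1$. This proviso also ensures $2m\delta<1$. The constant $C_0$ depends only on $\beta$.

Choose $n=\min\{\lfloor d/b\rfloor,\lfloor1/(2C_0\gamma)\rfloor\}$ and write $Y=1/(\gamma d)$. Below, $c'>0$ depends only on $\beta$. If $n\ge1$, there are two cases.

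- If $n=\lfloor1/(2C_0\gamma)\rfloor$, then (4) gives $\ln(3K)\ge c'/\gamma\ge c'd\ln(1+Y)$.
- If $n=\lfloor d/b\rfloor$, then $n\ge d/(2b)$ and $1/(C_0\gamma n)\ge\max\{2,Y/C_0\}$. Again $\ln(3K)\ge c'd\ln(1+Y)$.

If $n=0$, there are also two cases.

- If $\gamma>1/(2C_0)$, then $d\ln(1+Y)\le1/\gamma<2C_0$, and the claim is trivial for small $c$.
- If $d<b$, then $(1+Y)^d\le(2/\gamma)^b$, and the claim follows from part (a).

Taking $c\le1/(32\sqrt b)$ sufficiently small completes the proof. ∎

### F. Proof of Theorem 4

The functions $\varphi$ must now be chosen before the execution. Put
$$p=\frac\beta{64},\qquad n=\min\Big\{d,\Big\lfloor\frac{2^{-19}p}\gamma\Big\rfloor\Big\}.$$
If $p^3n<7$, then $\min\{d,1/\gamma\}$ is bounded in terms of $\beta$ and the claim is trivial. Assume $p^3n\ge7$, and set
$$R=4\sqrt{pn},\qquad\Delta=p/2,\qquad U=\Delta R.$$
Then (3) holds, $R\ge2$, and $U^2=4p^3n\ge28$.

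*The costs.* Let the first $n$ coordinates of $x^\star=\xi$ be independent Bernoulli$(p)$ variables, and let the others be zero. Write $o=\mathbb E\xi$, so that $\|o\|\le R/4$. By Markov's inequality, $\xi$ has at most $16pn$ nonzero coordinates with probability at least $15/16$. Call such a $\xi$ *admissible*. It satisfies $\|\xi\|\le R$.

Define the convex $1$-Lipschitz functions
$$V(z)=\|z-o\|,$$
$$V_\xi(z)=\max\{\langle w,z-o\rangle:\ \|w\|\le1,\ \langle w,\xi-o\rangle\le U/2\}.$$
Then $V_\xi\le V$ and $V_\xi(\xi)\le U/2$. For $j\le n$, let
$$\varphi_j(z)=\max\{z_j,\ 2V(z)/R-\Delta\},\qquad\varphi'_j(z)=\max\{z_j,\ 2V_\xi(z)/R-\Delta\}.$$
These are convex and $1$-Lipschitz, and $\varphi_j(0)\le R$. If $\xi_j=0$, then $\varphi'_j(\xi)\le0$.

Partition the agents into $n$ groups of size at most $2N/n$. Group $j$ has cost $q_{\varphi'_j,\xi}$ if $\xi_j=0$, and cost $\frac\mu2\|z-\xi\|^2$ otherwise. By Lemma 4, Assumption 3 holds. In the reference execution, group $j$ replies as if its cost were $q_{\varphi_j}$.

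*The faults.* When $x$ is broadcast, the adversary corrupts the groups with $\xi_j=1$ and the groups with $\varphi_j(x)<\Delta$. They send the reference replies.

There are at most $16pn$ groups of the first kind. A group of the second kind requires both $V(x)<U$ and $x_j<p/2$. So there are at most $U^2/(p/2)^2=16pn$ of those. In total at most $32pn\cdot2N/n=f$ agents are corrupted.

*The non-faulty replies.* If $\|x\|>10R$, they equal the reference replies by Lemma 4. Let $\|x\|\le10R$, and let $B$ be the closed ball of radius $\Delta/8$ about $x$. A non-faulty group has $\varphi_j\ge7\Delta/8$ on $B$. By Lemma 4, it remains to show that $\varphi'_j=\varphi_j$ on $B$.

At points of $B$ where $V<U/2$, the second terms of both maxima are negative, so both functions equal $z_j$.

Let $B'=\{z\in B:V(z)\ge U/2\}$, and suppose it is nonempty. Put $w(z)=(z-o)/V(z)$, and fix $z_0\in B'$ depending only on $x$. For $z\in B'$,
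$$\|w(z)-w(z_0)\|\le\frac{2\|z-z_0\|}{U/2}\le\frac\Delta U=\frac1R.$$
Since $\|\xi-o\|\le5R/4$ and $5/4\le U/4$,
$$\langle w(z),\xi-o\rangle\le\langle w(z_0),\xi-o\rangle+U/4.$$
By Hoeffding's inequality, $\langle w(z_0),\xi-o\rangle>U/4$ has probability at most
$$e^{-U^2/8}=e^{-p^3n/2}.$$
Outside this event, every $w(z)$ with $z\in B'$ is feasible in the definition of $V_\xi$. Then $V_\xi=V$ on $B'$, and all replies equal the reference replies.

*Conclusion.* Let $\xi'$ be an independent copy of $\xi$. The variable $\|\xi-\xi'\|^2$ is binomial, with mean at least $1.9pn$ and variance at most $2pn$. Chebyshev's inequality gives
$$\Pr(\|\xi-\xi'\|^2\le pn)\le\frac3{pn}.$$
Any fixed ball of radius $R/8=\sqrt{pn}/2$ therefore contains $\xi$ with probability at most $\sqrt{3/(pn)}\le1/100$.

The reference execution is independent of $\xi$. If a $K$-round coordinator succeeds with probability $1/2$ for every admissible $\xi$, then
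$$\frac{15}{32}\le Ke^{-p^3n/2}+\frac1{100}.$$
Hence $K\ge\frac13e^{p^3n/2}$. Since $n\ge2^{-20}p\min\{d,\kappa/T\}$, the theorem follows. ∎
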